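# U-Statistics of Growing Order in High-Dimensional Testing: The Critical Order $\log p$ and the Limit Law Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** For testing that a $p\times p$ covariance matrix is diagonal from $n$ observations, He, Xu, Wu and Pan proved that their U-statistics $\mathcal U(a)$ of fixed orders are asymptotically normal, mutually independent, and independent of the largest sample correlation. For independent coordinates with eight moments, we find the joint limit for all orders $a=o(\min\{n,\sqrt{n\log p}\})$, with no relation between $n$ and $p$. The fixed-order conclusion persists up to $a\sim\log p$ and fails beyond it. At larger orders the limit is still normal and independent of the maximum. It retains only the fraction $(2/\pi)\arcsin\sqrt{\log p/a}$ of the variance, and different orders are correlated through a sine kernel. We also treat all orders $1,\dots,A$ at once. For $A=o(n^{3/7})$, they are close in Wasserstein distance to a standard normal vector independent of the maximum if and only if $(\log p-A)/(\log p)^{1/3}\to\infty$.

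## 1. Introduction

**Motivation.** Adaptive tests combine statistics that respond to different sparsity levels. He et al. (2021) use unbiased estimators $\mathcal U(a)$ of $\sum_{j\ne k}\sigma_{j,k}^a$, together with the largest absolute sample correlation $\mathcal U(\infty)$. Their main result, Theorem 2.3, makes these statistics mutually asymptotically independent, so their $p$-values are easy to combine. It requires fixed orders, i.i.d. sub-Gaussian standardized coordinates, and $\log p=o(n^{1/7})$.

Their power analysis points to much larger orders. Suppose that $p^{2(1-\beta)}$ covariances are nonzero, where $1/2<\beta<1$. The order that optimizes the criterion in their Proposition 2.3 is the first $a$ for which $(a+1)^a/a!$ exceeds a constant times $p^{4\beta-2}$. This gives $a\sim(4\beta-2)\log p$. To use such orders one needs their null distribution.

**A Family of U-Statistics of Growing Order.** Informally, $\mathcal U(a)$ is a sum of $\binom p2$ Hermite polynomials of degree $a$, evaluated at the standardized sample covariances. The second moment of such a polynomial is spread over $[-2\sqrt a,2\sqrt a]$ according to an arcsine law. The standardized covariances reach only about $2\sqrt{\log p}$. When $a>\log p$, part of the variance therefore comes from values that are not observed, and the remaining parts of different orders are no longer orthogonal. We make this picture rigorous.

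**Related Literature.** Zhang, Wang and Shao (2025) extended the independence among fixed orders to general kernels. Independence of sums and maxima was developed further by Heiny and Kleemann (2023), Feng et al. (2024) and Zhao, Wang and Feng (2026). Shi (2026) isolates the inclusion–exclusion argument common to such proofs. These results concern fixed orders.

For growing orders, Remark 2.3 of He et al. (2021) states without proof that joint normality extends to $a=O(\min\{\log^\epsilon n,\log^\epsilon p\})$ for some $\epsilon>0$. The closest theorem we know is due to Shu and Zhu (2026). For mean testing, they approximate the joint law of the U-statistics and the maximum by its Gaussian-data and bootstrap versions. They allow strong dependence, which we do not, and their orders are at most $\log n/(6\log\log n)$.

Several ideas used below come from other settings.

- The contour method for a single elementary symmetric polynomial of growing order appears in Móri and Székely (1982) and Major (1999).
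- Loss of variance to unobserved extremes is known for sums of random exponentials (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005).
- Truncated inner products of Hermite functions form the discrete Hermite kernel of Borodin and Olshanski (2007).
- Our normal approximation lemma is of de Jong type (Döbler and Peccati, 2017; Fang and Koike, 2022). Carrying a second variable through Stein's method to obtain independence follows Pimentel (2022).

**Our Contributions.** Theorem 2.1 gives the joint limit of $\mathcal U(\infty)$ and finitely many $\mathcal U(a)$ for all orders $o(\min\{n,\sqrt{n\log p}\})$. It contains Theorem 2.3 of He et al. (2021), identifies $\log p$ as the critical order, and gives the law beyond that order. Theorem 2.2 treats all orders up to $A$ together, with an error bound and a necessary and sufficient condition. Two propositions show that the whole family can depend on the maximum beyond the critical order, and that the scale $\sqrt{n\log p}$ cannot be enlarged.

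Section 2 states the results and applies them to adaptive testing. Section 3 discusses their limits. Section A proves the results from five lemmas, which are proved in Section B.

## 2. One-Sample Covariance Testing

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. copies of $\mathbf x=(x_1,\dots,x_p)^\top$, with means $\mu_j$ and covariances $\sigma_{j,k}$. The law of $\mathbf x$ may depend on $n$ and $p$. With $P^n_k=n!/(n-k)!$, the statistics of He et al. (2021) are
$$
\mathcal U(a)=\frac1{P^n_{2a}}\sum_{j\ne k}\ \sum_{i_1,\dots,i_{2a}\text{ distinct}}\ \prod_{l=1}^a x_{i_{2l-1},j}\,(x_{i_{2l-1},k}-x_{i_{2l},k}),
\qquad
\mathcal U(\infty)=\max_{j<k}|\hat r_{j,k}|.
$$
Here $\hat r_{j,k}$ is the sample correlation, with $0/0=0$. Write
$$
L=\log p,\qquad \sigma^2(a)=\operatorname{var}\{\mathcal U(a)\},\qquad T_a=\mathcal U(a)/\sigma(a).
$$
Limits are taken as $n,p\to\infty$, and $A$ denotes the largest order under consideration. The letters $c,C$ denote positive constants that do not depend on $n$, $p$ or the orders.

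### 2.1. Joint Distribution of U-Statistics of Growing Order

We use two conditions, with a fixed constant $C_0$.

**Condition 2.1 (Independence and moments).** The variables $x_1,\dots,x_p$ are independent, have positive variances, and satisfy $\mathrm E(x_j-\mu_j)^8\le C_0\sigma_{j,j}^4$.

**Condition 2.2 (Scales).** $(\max_j\sigma_{j,j}/\min_j\sigma_{j,j})^A\le C_0$.

Condition 2.2 keeps a few coordinates from dominating $\mathcal U(a)$, which is not scale invariant. It holds for every $A$ when the variances are equal. For fixed $A$, both conditions follow from the assumptions of He et al. (2021, Theorem 2.3).

Define
$$
\theta_a=\arcsin\big(\min\{1,\sqrt{L/a}\}\big),\qquad v_a=\frac{2\theta_a}{\pi},
$$
with $v_0=1$. Put $R(a,a)=1$, and for $a>b$ put
$$
R(a,b)=R(b,a)=\cos\frac{\pi(a-b)}2\cdot\frac{\sin\{(a-b)\theta_a\}}{(a-b)\theta_a}.
$$

**Theorem 2.1.** Fix $m$. Let $a_1,\dots,a_m$ be distinct positive integers depending on $n$ and $p$, whose maximum satisfies $A=o(n)$ and $A=o(\sqrt{nL})$. Assume Conditions 2.1 and 2.2, and suppose that $R(a_r,a_s)\to R_{r,s}$ for all $r,s$. Then $\mathbf R=(R_{r,s})$ is a correlation matrix. For $\mathbf Y\sim\mathcal N(0,\mathbf R)$,
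$$
\sup_{\mathbf z,\,B}\Big|P\Big(\frac{T_{a_r}}{\sqrt{v_{a_r}}}\le z_r\text{ for all }r,\ \ \mathcal U(\infty)\in B\Big)-P(\mathbf Y\le\mathbf z)\,P\{\mathcal U(\infty)\in B\}\Big|\to0,
$$
where $\mathbf z$ ranges over $\mathbb R^m$ and $B$ over all Borel sets.

The convergence of $R(a_r,a_s)$ always holds along subsequences. No limit law for $\mathcal U(\infty)$ is needed.

If $a-b$ is odd, then $R(a,b)=0$. If it is even and positive, then $|\sin\{(a-b)\theta_a\}|\le(a-b)(\pi/2-\theta_a)$. Hence
$$
|R(a,b)|\le\min\Big\{\frac1{v_a}-1,\ \frac1{(a-b)\theta_a}\Big\},\qquad a>b. \tag{2.1}
$$
The theorem and (2.1) give the following phase transition.

**Corollary 2.1.** Assume Conditions 2.1 and 2.2, and consider orders in the range of Theorem 2.1.

(i) If $\limsup A/L\le1$, then $(T_{a_1},\dots,T_{a_m})\xrightarrow{D}\mathcal N(0,I_m)$, and this vector is asymptotically independent of $\mathcal U(\infty)$.

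(ii) If $a/L\to\alpha\in(1,\infty]$ and $\theta=\arcsin(\alpha^{-1/2})$, then $T_a\xrightarrow{D}\mathcal N(0,2\theta/\pi)$. The normal limit of $(T_a,T_{a+2})/\sqrt{v_a}$ has correlation $-\sin(2\theta)/(2\theta)$, read as $-1$ when $\theta=0$.

For example, take $a\sim2\log p$. The variables $T_a$ and $T_{a+2}$ have variance one and are uncorrelated. Their limit has variances $1/2$ and correlation $-2/\pi$.

We next let the number of orders grow. For a random vector $\mathbf X\in\mathbb R^d$, define
$$
\Delta(\mathbf X)=\sup_\Psi\big|\mathrm E\Psi\{\mathbf X,\mathcal U(\infty)\}-\mathrm E\Psi\{\mathbf Z,\mathcal U(\infty)\}\big|.
$$
Here $\mathbf Z\sim\mathcal N(0,I_d)$ is independent of the data. The supremum is over Borel functions with $\Psi(0,u)=0$ and $|\Psi(\mathbf z,u)-\Psi(\mathbf z',u)|\le|\mathbf z-\mathbf z'|$, where $|\cdot|$ is the Euclidean norm. No continuity in $u$ is required.

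**Theorem 2.2.** Assume Conditions 2.1 and 2.2, and let $\mathbf T=(T_1,\dots,T_A)^\top$.

(i) Put $\omega=A^{1/6}(\sqrt L-\sqrt A)$. There are constants $c,C$, depending only on $C_0$, such that whenever $\omega\ge4$ and $A^{7/6}\le c\sqrt n$,
$$
\Delta(\mathbf T)\le C\big(e^{-\omega/8}+A^{7/6}n^{-1/2}\big).
$$

(ii) If $A=o(n^{3/7})$, then $\Delta(\mathbf T)\to0$ if and only if
$$
\frac{\log p-A}{(\log p)^{1/3}}\to\infty. \tag{2.2}
$$
When (2.2) fails, there are deterministic unit vectors $\mathbf c$ for which $\mathbf c^\top\mathbf T$ does not converge in distribution to $\mathcal N(0,1)$.

**Remark 2.1.** The proofs of both theorems use only that $\mathcal U(\infty)$ is a maximum, over pairs $j<k$, of functions of the $j$th and $k$th data columns. They therefore also cover studentized maxima and maxima of rank correlations.

### 2.2. Sharpness Analysis

By Theorem 2.1, any fixed number of orders remains independent of the maximum beyond $\log p$. The whole family does not.

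**Proposition 2.1.** Let $\mathbf x\sim\mathcal N(\boldsymbol\mu,I_p)$, $L=o(n^{1/7})$, and $(1+\epsilon)L\le A\le n/2$ for a fixed $\epsilon>0$. Put $u_n=\{(4L-\log L)/n\}^{1/2}$. There are deterministic unit vectors $\mathbf c$ such that
$$
\liminf\ \sup_z\big|P\{\mathbf c^\top\mathbf T\le z,\ \mathcal U(\infty)\le u_n\}-P(\mathbf c^\top\mathbf T\le z)\,P\{\mathcal U(\infty)\le u_n\}\big|>0.
$$

The next result shows that $o(\sqrt{nL})$ cannot be replaced by $O(\sqrt{nL})$ in Theorem 2.1.

**Proposition 2.2.** Let the $x_j$ be i.i.d. from a fixed law with eight moments, and suppose that $(x_j-\mu_j)^2$ is not constant. Let $p\ge n$ and $L=o(n)$. If $K_0$ is a large enough constant and $a=\lceil K_0\sqrt{nL}\rceil$, then $T_a/\sqrt{v_a}\xrightarrow{P}0$.

### 2.3. Application to Adaptive Testing

To estimate $\sigma^2(a)$, let $e_a$ denote the elementary symmetric polynomial of degree $a$. Put $n'=\lfloor n/2\rfloor$ and $d_{i,j}=(x_{2i,j}-x_{2i-1,j})^2/2$, and define
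$$
\hat s_j=\binom{n'}a^{-1}e_a(d_{1,j},\dots,d_{n',j}),\qquad
\hat\sigma^2(a)=4\binom na^{-1}\sum_{j<k}\hat s_j\hat s_k,\qquad
\hat T_a=\frac{\mathcal U(a)}{\hat\sigma(a)}.
$$
Let $p_a=1-\Phi(\hat T_a)$, where $\Phi$ is the standard normal distribution function.

**Corollary 2.2.** (i) Theorem 2.1 holds with $\hat T_a$ in place of $T_a$.

(ii) Assume Conditions 2.1 and 2.2, $A\le(1-\epsilon)L$ for a fixed $\epsilon>0$, and $A=O(n^{1/3})$. Let $p_\infty$ be an asymptotically uniform $p$-value computed from $\mathcal U(\infty)$. Combine $p_1,\dots,p_A,p_\infty$ by their minimum or by Fisher's method, using the calibration for $A+1$ independent uniform variables. Both tests have asymptotically the nominal level.

## 3. Discussion

The independence calibration of the adaptive test is justified for all orders up to $(1-\epsilon)\log p$ at once. Beyond $\log p$ the usual standardization is too large, even though it uses the exact variance. Theorem 2.1 supplies the correction.

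The results have three limits. First, they concern independent coordinates, as does Theorem 2.3 of He et al. (2021). We do not extend their fixed-order normal limit under mixing. Second, Condition 2.2 requires nearly equal variances when $A$ is large. Third, we treat only the null distribution. The power of growing orders, and the limit law at orders comparable to $\sqrt{n\log p}$, are not determined here.

## A. Proofs of the Main Results

### A.1. Notation and Lemmas

Let $\xi_{i,j}=(x_{i,j}-\mu_j)/\sigma_{j,j}^{1/2}$, and let $\xi_j=(\xi_{i,j})_{i\le n}$ be the $j$th column. For a pair $j\ne k$, usually suppressed in the notation, put
$$
y_i=\xi_{i,j}\xi_{i,k},\qquad S=\frac1{\sqrt n}\sum_iy_i,\qquad V=\frac1n\sum_iy_i^2,\qquad V_j=\frac1n\sum_i\xi_{i,j}^2,
$$
$$
W_a=\binom na^{-1/2}e_a(y_1,\dots,y_n).
$$
The $W_a$ are orthonormal over all $1\le a\le n$ and all pairs $j<k$. We have $W_0=1$, and we set $W_a=0$ for $a>n$. Let $m_3=\mathrm Ey_1^3$ and $y_i^\circ=y_i^2-1-m_3y_i$. Then $y_i^\circ$ is orthogonal to $1$ and $y_i$. With $K=C_0+1$ and $0<\eta\le1/2$, define
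$$
G_0=\Big\{\sum_iy_i^4\le Kn\Big\},\qquad
G_\eta=G_0\cap\{|S|\le\eta\sqrt n,\ |V-1|\le\eta,\ V_j\vee V_k\le1+\eta\}.
$$
All estimates below are uniform over pairs. Define also
$$
w_{a}=w_{a,j,k}=\frac{p\,(\sigma_{j,j}\sigma_{k,k})^{a/2}}{\{\sum_{j'<k'}(\sigma_{j',j'}\sigma_{k',k'})^a\}^{1/2}},\qquad
\tilde T_a=\frac1p\sum_{j<k}w_aW_a.
$$
Then $p^{-2}\sum_{j<k}w_a^2=1$. For $a,b\le A$, Condition 2.2 gives $w_a\le C$, and
$$
w_a/w_b\to1\quad\text{if }|a-b|=o(A). \tag{A.1}
$$

The first lemma removes the effect of the unknown means.

**Lemma A.1.** Let $1\le a\le n/3$ and $\tilde\sigma^2(a)=4\binom na^{-1}\sum_{j<k}(\sigma_{j,j}\sigma_{k,k})^a$. Then
$$
1\le\sigma^2(a)/\tilde\sigma^2(a)\le1+3a/n,\qquad \mathrm E(T_a-\tilde T_a)^2\le3a/n.
$$
Moreover, if $u_1,\dots,u_n$ are i.i.d. with mean one, then for every $a\le n$,
$$
\mathrm E\Big\{\binom na^{-1}e_a(u_1,\dots,u_n)\Big\}^2\le\exp(a^2\,\mathrm Eu_1^2/n). \tag{A.2}
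$$

A *kernel* is an $\mathbb R^d$-valued function $g(\xi_j,\xi_k)$. Put
$$
\Pi g=g-\mathrm E(g\mid\xi_j)-\mathrm E(g\mid\xi_k)+\mathrm Eg,
$$
and call $g$ *degenerate* if $\Pi g=g$. Each $W_a$ with $a\ge1$ is degenerate.

A kernel defines an operator $u\mapsto\mathrm E\{g\,u(\xi_j)\mid\xi_k\}$ from scalar to vector-valued $L^2$, and another with $j$ and $k$ exchanged. Let $\|g\|_{\rm op}$ and $\|g\|_{(4)}$ be the larger of their operator norms and of their Schatten 4-norms. Write $\|g\|_q$ for the $L^q$ norm. Then $\|g\|_{(4)}\le\|g\|_2$ and $\|g\|_{(4)}^2\le\|g\|_{\rm op}\|g\|_2$. Define
$$
\kappa(g)=p^{-2}\mathrm E|g|^4+p^{-1}\max_{l\in\{j,k\}}\mathrm E\big[\{\mathrm E(|g|^2\mid\xi_l)\}^2\big].
$$
The map $\Pi$ composes the operator with orthogonal projections, so it does not increase $\|\cdot\|_2$ or $\|\cdot\|_{(4)}$. Jensen's and Minkowski's inequalities give $\|\Pi g\|_1\le4\|g\|_1$ and $\kappa(\Pi g)\le4^4\kappa(g)$.

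The monomials $\prod_{i\in I}\xi_{i,j}$ are orthonormal. Hence $W_a$ has $\binom na$ nonzero singular values, all equal to $\binom na^{-1/2}$, and the singular subspaces for different $a$ are orthogonal. For $1\le a\le A\le n/3$ this gives
$$
\|W_a\|_{\rm op}\le n^{-1/2},\qquad \|(w_aW_a)_{1\le a\le A}\|_{(4)}^4=\sum_{a=1}^Aw_a^4\binom na^{-1}\le\frac Cn. \tag{A.3}
$$

**Lemma A.2.** Let $\mathbf X=p^{-1}\sum_{j<k}g_{j,k}$ with degenerate kernels, and suppose that $\mathrm E|\mathbf X|^2\le d$. Put $\tau=\max\|g_{j,k}\|_{(4)}$ and $\kappa=\max\kappa(g_{j,k})$. With an absolute constant $C$ and the Frobenius norm $\|\cdot\|_F$,
$$
\Delta(\mathbf X)\le C\big\{\|\operatorname{cov}(\mathbf X)-I_d\|_F+\tau^2+\sqrt d\,\kappa^{1/4}\big\}.
$$

The next lemma collects the estimates for a single pair.

**Lemma A.3.** Let $1\le a,A\le n/3$.

(i) $\mathrm E(W_a^2\mathbf 1_{G_0^c})\le Ca/n$, $\ \mathrm E(W_a^2\mathbf 1_{G_\eta^c})\le C_\eta a/n$, and $\mathrm E\{W_a^2(\sum_iy_i^\circ)^2\}\le C(n+a^2)$.

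(ii) On $G_0\cap\{1/2\le V\le2\}$, with $s=|S|+Ka/\sqrt n$,
$$
|W_a|\le C(1+s)\,a^{-1/4}\exp\Big\{\frac{s^2}{4V}+\frac{a(V-1)}2+\frac{Ca^2}n\Big\}.
$$

(iii) For $t\ge0$,
$$
P(G_0,\,S>t)\le e^{-t^2/2+Kt^3/\sqrt n},\qquad \mathrm E\{e^{t(V-1)}\mathbf 1_{G_0}\}\le e^{Kt^2/(2n)}.
$$
For $\delta\in(0,1)$ and all small enough $\eta$, $\ \mathrm E\{e^{(1-\delta)S^2/2}\mathbf 1_{G_\eta}\mid\xi_l\}\le C_\delta$ for $l=j,k$.

(iv) If $A^{7/6}\le\sqrt n$ and $t\ge0$, then
$$
\sum_{a=1}^A\mathrm E\big[W_a^2\,\mathbf 1\{G_0,\ |S|>2\sqrt A+tA^{-1/6}\}\big]\le Ce^{-t}.
$$

Let $\phi$ be the standard normal density. Let $h_a$ be the orthonormal Hermite polynomials for $\phi$, with positive leading coefficients, and put $\psi_a=h_a\sqrt\phi$.

**Lemma A.4.** (i) For $a\ge0$ and $L\ge1$, $\ \int(1+x^2/L)^{-1}\psi_a^2(x)\,dx\le Cv_a$.

(ii) Suppose that $a/L$ converges in $[0,\infty]$. The measures $\nu_a(D)=v_a^{-1}\int_{x/\sqrt L\in D}\psi_a^2\,dx$ converge vaguely. The limit gives mass one to $[-2,2]$ and no mass to $\{-2,2\}$.

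(iii) If $a/L$ and $b/L$ both converge in $[0,\infty]$, then
$$
(v_av_b)^{-1/2}\int_{|x|\le2\sqrt L}\psi_a\psi_b\,dx-R(a,b)\to0.
$$

Let $\iota:L^2(\phi)\to L^2(P)$ be the linear contraction with $\iota h_a=W_a$. The last lemma transfers localized second moments through $\iota$.

**Lemma A.5.** Let $f_1,f_2$ be real polynomials, depending on $n$ and $p$, in one of two settings.

(I) $x_0=0$, $\ell=\sqrt L$, and $f_r=h_{a_r}/\sqrt{v_{a_r}}$, where $1\le a_r=o(\min\{n,\sqrt{nL}\})$.

(II) $x_0=2\sqrt L$, $\ell=L^{-1/6}$, $L=o(n^{3/7})$, and each $f_r$ has norm one and degree at most $L$.

Then, for every continuous $\chi\ge0$ with compact support,
$$
\mathrm E\Big\{\chi\Big(\frac{S-x_0}\ell\Big)\,\iota f_1\,\iota f_2\Big\}-\int\chi\Big(\frac{x-x_0}\ell\Big)f_1f_2\,\phi\,dx\to0.
$$

### A.2. Proof of Theorem 2.1

It suffices to work along a subsequence on which every $a_r/L$ converges in $[0,\infty]$. Since $v_a\ge c\min\{1,\sqrt{L/a}\}$, for $a\le A$ we have
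$$
\frac a{nv_a}\le C\Big(\frac An+\frac A{\sqrt{nL}}\sqrt{\frac An}\Big)\to0. \tag{A.4}
$$
By Lemma A.1 we may replace $T_a$ by $\tilde T_a$. Put $F_r=W_{a_r}/\sqrt{v_{a_r}}$.

*Step I: a partition.* Fix $\epsilon\in(0,1)$ and put $\delta=\epsilon/100$. Let $G=G_\eta$, with $\eta$ small in terms of $\delta$. We have $A^2/n=o(L)$ and $a^{-1/4}\le C\sqrt{v_a}$. So Lemma A.3(ii) gives, for large $n$ and $p$,
$$
|F_r|\le p^\delta\exp\{(1+\delta)S^2/4+A(V-1)_+/2\}\quad\text{on }G. \tag{A.5}
$$
Let $H=\{A(V-1)\le2\delta L\}$. Apply Lemma A.3(iii) with $t=\lambda A$, where $\lambda$ is a large constant. This gives
$$
\mathrm E\{e^{3A(V-1)/2}\mathbf 1_{G\setminus H}\}\le p^{-2\delta(\lambda-3/2)+o(1)}=O(p^{-30}). \tag{A.6}
$$
Partition the sample space into
$$
\mathcal I=G\cap H\cap\{|S|\le(2-\epsilon)\sqrt L\},\qquad
\mathcal O=G\cap\{|S|>(2+\epsilon)\sqrt L\},\qquad
\mathcal J=(\mathcal I\cup\mathcal O)^c.
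$$

On $\mathcal I$, (A.5) and the conditional bound in Lemma A.3(iii) give
$$
|F_r|\mathbf 1_{\mathcal I}\le p^{2\delta+(1+\delta)(1-\epsilon/2)^2}=o(p),\qquad
\mathrm E(F_r^2\mathbf 1_{\mathcal I}\mid\xi_l)\le C_\delta p^{8\delta}=o(p),\quad l=j,k. \tag{A.7}
$$

On $\mathcal O\cap H$, the same two bounds give
$$
\mathrm E(|F_r|\mathbf 1_{\mathcal O\cap H})\le C_\delta p^{2\delta-(1-3\delta)(1+\epsilon/2)^2}=o(1/p).
$$
On $G\setminus H$, apply Hölder's inequality with exponents $3/2$ and $3$ to (A.5). Since $3(1+\delta)/8\le(1-\delta)/2$, Lemma A.3(iii) and (A.6) give $\mathrm E(|F_r|\mathbf 1_{G\setminus H})=O(p^{\delta-10})$. Thus
$$
\|F_r\mathbf 1_{\mathcal O}\|_1=o(1/p). \tag{A.8}
$$

The set $\mathcal J$ is covered by three events, whose contributions to $\mathrm EF_r^2$ are as follows.

- $G^c$ contributes $o(1)$, by Lemma A.3(i) and (A.4).
- $(G\setminus H)\cap\{|S|\le2\sqrt L\}$ contributes $o(1)$, by (A.5) and (A.6).
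- $\{\,||S|/\sqrt L-2|\le\epsilon\}$ contributes an amount whose upper limit tends to zero with $\epsilon$, by Lemmas A.5(I) and A.4(ii).

Now choose a continuous $\chi$ with $\mathbf 1_{[-2+\epsilon,2-\epsilon]}\le\chi\le\mathbf 1_{[-2,2]}$. Then $|\chi(S/\sqrt L)-\mathbf 1_{\mathcal I}|\le\mathbf 1_{\mathcal J}$. By Lemmas A.5(I) and A.4(ii)–(iii), the upper limit of $|\mathrm E(F_rF_s\mathbf 1_{\mathcal I})-R_{r,s}|$ also tends to zero with $\epsilon$.

We may therefore let $\epsilon$ tend to zero so slowly that the $o(\cdot)$ conclusions of (A.7) and (A.8) remain valid, and
$$
\|F_r\mathbf 1_{\mathcal J}\|_2\to0,\qquad \mathrm E(F_rF_s\mathbf 1_{\mathcal I})\to R_{r,s}. \tag{A.9}
$$
In particular, $\mathbf R$ is positive semidefinite.

*Step II: the operator norm after truncation.* Fix $\mathbf t\in\mathbb R^m$. Put $F=\sum_rt_rw_{a_r}F_r$ and $g=F\mathbf 1_{\mathcal I}$. By (A.3), $\|F\|_{\rm op}\le C(nv_A)^{-1/2}\to0$. By (A.7), both conditional second moments of $g$ are bounded by a number $D=o(p)$.

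Suppose that $\gamma=\|g\|_{\rm op}>0$, and let $u(\xi_j)$, $u'(\xi_k)$ be corresponding unit singular functions. From $\gamma u=\mathrm E(gu'\mid\xi_j)$ we get $|u|\le\sqrt D/\gamma$, and likewise for $u'$. Hence
$$
\gamma=\mathrm E(guu')\le\|F\|_{\rm op}+\|F\mathbf 1_{\mathcal J}\|_2+\|F\mathbf 1_{\mathcal O}\|_1D/\gamma^2=o(1)+o(1)/\gamma^2.
$$
So $\gamma\to0$. Since $\|g\|_2=O(1)$, we obtain $\|\Pi g\|_{(4)}\to0$ and $\|g-\Pi g\|_2\le3\gamma\to0$. Also $\kappa(\Pi g)\to0$, by (A.7).

*Step III: the limit.* Let $X=p^{-1}\sum_{j<k}\Pi g$. We have $F=\Pi g+\Pi(F\mathbf 1_{\mathcal J})+\Pi(F\mathbf 1_{\mathcal O})$, and degenerate kernels of different pairs are orthogonal. Therefore
$$
\mathrm E\Big|\sum_r\frac{t_r\tilde T_{a_r}}{\sqrt{v_{a_r}}}-X\Big|\le\max_{j<k}\|F\mathbf 1_{\mathcal J}\|_2+2p\max_{j<k}\|F\mathbf 1_{\mathcal O}\|_1\to0.
$$
By (A.9) and Step II,
$$
\operatorname{var}(X)=\sum_{r,s}t_rt_sR_{r,s}\;p^{-2}\sum_{j<k}w_{a_r}w_{a_s}+o(1).
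$$
If $r\ne s$ and $R_{r,s}\ne0$, then (2.1) forces $A>L$ and $|a_r-a_s|\le C\sqrt{A/L}=o(A)$. By (A.1), $\operatorname{var}(X)\to\mathbf t^\top\mathbf R\mathbf t$.

If this limit is zero, then $X\to0$ in $L^2$. Otherwise Lemma A.2 applies to $X/\sqrt{\operatorname{var}(X)}$. In both cases,
$$
\sup_B\Big|\mathrm E\Big[\exp\Big(\mathrm i\sum_r\frac{t_rT_{a_r}}{\sqrt{v_{a_r}}}\Big)\mathbf 1\{\mathcal U(\infty)\in B\}\Big]-e^{-\mathbf t^\top\mathbf R\mathbf t/2}P\{\mathcal U(\infty)\in B\}\Big|\to0.
$$
Take any sequence of Borel sets $B$, and a subsequence on which $P\{\mathcal U(\infty)\in B\}$ converges. If the limit is zero, the claim is trivial. Otherwise, by Lévy's continuity theorem, the conditional law of the vector given $\mathcal U(\infty)\in B$ tends to $\mathcal N(0,\mathbf R)$. The limiting distribution function is continuous, because its marginals are. So the convergence is uniform in $\mathbf z$. ∎

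### A.3. Proof of Theorem 2.2

*Proof of (i).* Put $t=\min\{\omega,\log n\}$ and $b=\sqrt L-\sqrt A=\omega A^{-1/6}$. Note that
$$
L-A=2b\sqrt A+b^2\ge2\omega A^{1/3}. \tag{A.10}
$$
Let $F=(w_aW_a)_{1\le a\le A}$, and redefine
$$
\mathcal I=G_0\cap\Big\{\Big|\sum_iy_i^\circ\Big|\le\frac{nA^{-2/3}}{10}\Big\}\cap\{|S|\le2\sqrt A+tA^{-1/6}\}.
$$
Lemma A.3(i), Markov's inequality and Lemma A.3(iv) give
$$
\epsilon_*^2:=\max_{j<k}\|F\mathbf 1_{\mathcal I^c}\|_2^2\le C(A^{7/3}/n+e^{-\omega}).
$$

We next bound $F$ on $\mathcal I$. We have $V-1=m_3S/\sqrt n+n^{-1}\sum_iy_i^\circ$, $\ t\le\log n$, and $A^{7/6}\le c\sqrt n$. If $c$ is small, then on $\mathcal I$,
$$
|V-1|\le A^{-2/3}/8,\qquad s=|S|+Ka/\sqrt n\le2\sqrt A+b+A^{-1/6}\le2\sqrt A+5b/4.
$$
Using $1/V\le1+A^{-2/3}/7$, (A.10) and $\omega\ge4$, we get
$$
\frac{s^2}{4V}+\frac{A|V-1|}2\le A+\frac57(L-A)+\Big(\frac17+\frac1{16}\Big)A^{1/3}\le L-\frac{L-A}4.
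$$
By Lemma A.3(ii), $|W_a|\le C\sqrt L\,p\,e^{-(L-A)/4}$ on $\mathcal I$ for all $a\le A$.

Also $\mathrm E(W_a^2\mid\xi_j)=\binom na^{-1}e_a(\xi_{1,j}^2,\dots,\xi_{n,j}^2)$, which has a bounded second moment by (A.2). Hence
$$
\kappa(F\mathbf 1_{\mathcal I})\le CA^2Le^{-(L-A)/2}+CA^2/p.
$$
By (A.10), $A$ and $L$ are bounded by polynomials in $L-A$. Therefore
$$
\sqrt A\,\kappa(F\mathbf 1_{\mathcal I})^{1/4}\le Ce^{-(L-A)/16}\le Ce^{-\omega/8}.
$$

Write $\tilde{\mathbf T}=\mathbf X+\mathbf X'$, where $\mathbf X=p^{-1}\sum_{j<k}\Pi(F\mathbf 1_{\mathcal I})$. Then $\mathrm E|\mathbf X|^2\le A$ and $\mathrm E|\mathbf X'|^2\le\epsilon_*^2$. The coordinates of $\tilde{\mathbf T}$ are orthonormal, so Bessel's inequality gives $\|\mathrm E\tilde{\mathbf T}\mathbf X'^\top\|_F\le\epsilon_*$. Thus
$$
\|\operatorname{cov}(\mathbf X)-I_A\|_F\le2\epsilon_*+\epsilon_*^2.
$$
By (A.3) and the triangle inequality, $\|\Pi(F\mathbf 1_{\mathcal I})\|_{(4)}\le Cn^{-1/4}+\epsilon_*$. By Lemma A.1,
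$$
\Delta(\mathbf T)\le\Delta(\mathbf X)+\mathrm E|\mathbf T-\mathbf X|\le\Delta(\mathbf X)+\epsilon_*+CA/\sqrt n.
$$
Lemma A.2 now proves (i).

*Proof of (ii).* If $A\le L/2$, then $\omega\ge c\sqrt L$. If $L/2<A\le L$, then $\omega\ge c(L-A)/L^{1/3}$. So (2.2) implies $\omega\to\infty$, and sufficiency follows from (i).

Suppose that (2.2) fails. Along a subsequence, $A\ge A_1:=\lfloor L-K_1L^{1/3}\rfloor$ for a constant $K_1\ge1$, and hence $L=o(n^{3/7})$. Let $q=\lfloor L^{1/3}\rfloor$ and
$$
f=q^{-1/2}\sum_{A_1-q<a\le A_1}h_a.
$$
Polynomials concentrated at the Airy edge are used in a related way by Weinberger (2026).

We use the edge asymptotics $a^{1/12}\psi_a(2\sqrt a+ua^{-1/6})\to\operatorname{Ai}(u)$, which hold uniformly for bounded $u$ (Anderson, Guionnet and Zeitouni, 2010, Lemma 3.7.2). Let $x-2\sqrt L\in[L^{-1/6},2L^{-1/6}]$. For all $a$ in the sum, the corresponding $u$ eventually lies in $[0,K_1+4]$, where $\operatorname{Ai}$ is positive. So $f(x)\sqrt{\phi(x)}\ge cL^{1/12}$ on this interval.

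Put $\mathcal O=G_0\cap\{S>2\sqrt L+L^{-1/6}\}$. By the Cauchy–Schwarz inequality and Lemma A.3(i), $\mathrm E\{(\iota f)^2\mathbf 1_{G_0^c}\}\le CL^2/n\to0$. Apply Lemma A.5(II) with a nonzero $\chi\le\mathbf 1_{(1,2)}$. It gives a constant $c_1>0$ such that, eventually,
$$
\mathrm E\{(\iota f)^2\mathbf 1_{\mathcal O}\}\ge c_1.
$$
On the other hand, Lemma A.3(iii) gives
$$
P(\mathcal O)\le\exp\{-2L-2L^{1/3}+CL^{3/2}/\sqrt n\}=o(p^{-2}).
$$

By Lemma A.1 and (A.1),
$$
q^{-1/2}\sum_{A_1-q<a\le A_1}T_a=\frac1p\sum_{j<k}w_{A_1}\Pi(\iota f\,\mathbf 1_{\mathcal O^c})+\frac1p\sum_{j<k}w_{A_1}\Pi(\iota f\,\mathbf 1_{\mathcal O})+o_P(1).
$$
The second sum on the right has $L^1$ norm at most $Cp\max P(\mathcal O)^{1/2}\to0$. The first has second moment at most $1-c_1$. By Fatou's lemma, the left side cannot converge to $\mathcal N(0,1)$. This convergence would follow from $\Delta(\mathbf T)\to0$, so (ii) is proved. ∎

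### A.4. Proof of Proposition 2.1

We may take $A=\lceil(1+\epsilon)L\rceil$. Put $t=\sqrt n\,u_n$, $\mathcal E_{j,k}=\{\sqrt n|\hat r_{j,k}|>t\}$ and $\mathcal E=\mathcal E_{1,2}$.

For Gaussian data, $\sqrt n\,\hat r_{1,2}$ is independent of each single column. Its density is proportional to $(1-x^2/n)_+^{(n-4)/2}$. This density equals $\{1+o(1)\}\phi(x)$ for $|x|\le2t$, and its mass beyond $2t$ is $o(p^{-2})$. Hence $p^2P(\mathcal E)\to(2\pi)^{-1/2}$. Given $\mathcal E$, the variable $t(\sqrt n|\hat r_{1,2}|-t)$ converges to a standard exponential variable $Y$, and the sign of $\hat r_{1,2}$ is symmetric and independent of it.

*Step I: a combination that detects $\mathcal E$.* Choose $\delta>0$ with $4\delta^2<\epsilon$. Let
$$
\chi(u)=\int_{-\delta}^\delta(1-|s|/\delta)e^{\mathrm isu}\,ds
$$
be the Fejér kernel, which is nonnegative and square integrable. With $z_s=t/2+\mathrm ist$, define
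$$
f(x)=\sqrt t\,e^{tx/2-t^2/4}\chi\{t(x-t)\}=\sqrt t\,e^{-t^2/4}\int_{-\delta}^\delta(1-|s|/\delta)\,e^{-\mathrm ist^2}e^{z_sx}\,ds.
$$
Write $f=\sum_af_ah_a$. Then $\|f\|_2^2=\int t\chi^2\{t(x-t)\}\phi(x-t)\,dx\le C$.

Recall that $e^{zx}=e^{z^2/2}\sum_az^ah_a(x)/\sqrt{a!}$. So the part of $e^{z_sx}$ of degree above $A$ has squared norm $e^{t^2/2}P\{\mathrm{Poisson}(|z_s|^2)>A\}$. Since $|z_s|^2\le(1+4\delta^2)L$, we get $\sum_{a>A}f_a^2\le Cte^{-cL}\to0$.

For the pair $(1,2)$, put $c_a=(P^n_a/n^a)^{1/2}f_a$ and $F=\sum_{a=1}^Ac_aW_a$. Expanding the product below shows that
$$
F^*:=\sum_{a=0}^nc_aW_a=\sqrt t\,e^{-t^2/4}\int_{-\delta}^\delta(1-|s|/\delta)\,e^{-\mathrm ist^2}e^{z_s^2/2}\prod_i\Big(1+\frac{z_sy_i}{\sqrt n}\Big)ds.
$$
Both $F$ and $F^*$ are bounded in $L^2$. Since $P(\mathcal E)=O(p^{-2})$, we have $\mathrm E\{(F-F^*)\mathbf 1_{\mathcal E}\}=o(1/p)$.

For centered i.i.d. variables and $k\ge2$, symmetrization and Khintchine's inequality give $\|\sum_iq_i\|_k\le C\sqrt{kn}\,\|q_1\|_k$. Use this with $k=3L$ and Markov's inequality. Outside an event of probability $O(p^{-3})$, for $l=1,2$,
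$$
\Big|\frac1n\sum_i\xi_{i,l}\Big|\le\frac{CL}{\sqrt n},\qquad |V_l-1|\le\frac{CL^{3/2}}{\sqrt n},\qquad |V-1|\le\frac{CL^{5/2}}{\sqrt n},\qquad \sum_i|y_i|^3\le Cn.
$$
As $L=o(n^{1/7})$, these bounds have two consequences. First, $S=\sqrt n\,\hat r_{1,2}+o(1/t)$ whenever $\sqrt n|\hat r_{1,2}|\le2t$. Second, $\sum_i\log(1+z_sy_i/\sqrt n)=z_sS-z_s^2/2+o(1)$, uniformly in $s$. Since $\sqrt t\,e^{t^2/4}\sim\sqrt2\,p$,
$$
F^*/p=\sqrt2\,e^{t(S-t)/2}\big[\chi\{t(S-t)\}+o(1)\big].
$$
Given $\mathcal E$, this converges in law to an equal mixture of $0$ and $\sqrt2e^{Y/2}\chi(Y)$. Its conditional second moment is bounded, so its conditional mean converges too. Therefore $p\,\mathrm E(F\mathbf 1_{\mathcal E})$ has a positive limit.

*Step II: from one pair to the maximum.* Let $B=\{\mathcal U(\infty)\le u_n\}$ and $D_l=\bigcup_{k\ge3}\mathcal E_{l,k}$ for $l=1,2$. Let $B_0$ be the event that no $\mathcal E_{j,k}$ with $j,k\ge3$ occurs. The union bound gives $P(B_0)\ge1/2$ eventually. We have
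$$
\mathbf 1_B=(1-\mathbf 1_{\mathcal E})\,\mathbf 1_{B_0}(1-\mathbf 1_{D_1})(1-\mathbf 1_{D_2}),\qquad P(D_l\mid\xi_1,\xi_2)\le C/p.
$$
The variable $b=P(D_1\cap D_2\mid\xi_1,\xi_2)$ satisfies $b\le C/p$ and $\mathrm Eb\le p^2P(\mathcal E)^2$. So $\|b\|_2=O(p^{-3/2})$. Since $F$ is degenerate,
$$
|\mathrm E\{F\mathbf 1_{B_0}(1-\mathbf 1_{D_1})(1-\mathbf 1_{D_2})\}|=|\mathrm E(F\mathbf 1_{B_0}\mathbf 1_{D_1}\mathbf 1_{D_2})|\le\|F\|_2\|b\|_2=o(1/p).
$$
It follows that $\mathrm E(F\mathbf 1_B)=-P(B_0)\mathrm E(F\mathbf 1_{\mathcal E})+o(1/p)\le-c/p$.

Sum over pairs and use Lemma A.1. The variable $X=\sum_{a=1}^Ac_aT_a$ then has mean zero, bounded variance, and $\operatorname{cov}(X,\mathbf 1_B)\le-c$. Now
$$
\operatorname{cov}(X,\mathbf 1_B)=\int\operatorname{cov}(\mathbf 1\{X>z\},\mathbf 1_B)\,dz,
$$
and the integrand is bounded in absolute value by $\min\{1,C/z^2\}$. Its supremum norm is therefore bounded away from zero. Rescaling $(c_1,\dots,c_A)$ to unit length does not change this supremum. ∎

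### A.5. Proof of Proposition 2.2

Let $q(\xi)=\mathbf 1\{|\xi|>1\}$ and $\vartheta=\mathrm E\{(\xi_{1,1}^2-1)q(\xi_{1,1})\}>0$. Put $Q=\sum_i\{q(\xi_{i,j})-\mathrm Eq(\xi_{i,j})\}$.

Under the probability measure $W_a^2\,dP$, the column $\xi_j$ has density $\binom na^{-1}\sum_{|I|=a}\prod_{i\in I}\xi_{i,j}^2$ with respect to its original law. This is a mixture of product measures, and $Q$ has mean $a\vartheta$ under each of them. Hoeffding's inequality bounds both $P(Q>a\vartheta/2)$ and $\mathrm E(W_a^2\mathbf 1\{Q\le a\vartheta/2\})$ by $e^{-a^2\vartheta^2/(2n)}$.

The Cauchy–Schwarz inequality on each of the two events gives $\mathrm E|W_a|\le2e^{-a^2\vartheta^2/(4n)}$. Since $v_a^{-1/2}\le Cp^{1/4}$,
$$
\mathrm E|\tilde T_a|/\sqrt{v_a}\le Cp^{5/4-K_0^2\vartheta^2/4}\to0\quad\text{if }K_0\ge3/\vartheta.
$$
Finally, Lemma A.1 gives $\mathrm E(T_a-\tilde T_a)^2/v_a=O\{(L/n)^{1/4}\}\to0$. ∎

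### A.6. Proof of Corollary 2.2

The variables $\hat s_j/\sigma_{j,j}^a$ are independent with mean one. By (A.2), their variances are at most $b_a=e^{Ca^2/n}-1$. Hence $\hat\sigma^2(a)/\tilde\sigma^2(a)$ has mean one and variance at most $C(b_a/p+b_a^2/p^2)$. In Theorem 2.1 we have $b_a\le p^{o(1)}$. Together with Lemma A.1, this proves (i).

In (ii), the same bounds give
$$
|\hat{\mathbf T}-\mathbf T|=O_P(A^2/\sqrt{np}+A^{3/2}/n)=O_P(n^{-1/2}).
$$
Theorem 2.2 gives $\Delta(\mathbf T)\le C(e^{-c\sqrt L}+n^{-1/9})$. Both errors are of smaller order than $1/\sqrt{\log(A+1)}$.

Each test rejects when $\Gamma(\hat{\mathbf T})$ exceeds a threshold that depends on $\mathcal U(\infty)$, where
$$
\Gamma(\mathbf z)=\max_az_a\qquad\text{or}\qquad\Gamma(\mathbf z)=\Big[-2\sum_a\log\{1-\Phi(z_a)\}\Big]^{1/2}.
$$
Both functions have an absolute Lipschitz constant. For the second, this holds because $[-2\log\{1-\Phi(z)\}]^{1/2}$ has a bounded derivative. The variable $\Gamma(\mathbf Z)$ is either a maximum of $A$ independent normals or a $\chi_{2A}$ variable. In both cases its density is at most $C\sqrt{\log(A+1)}$.

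Bound the rejection indicator above and below by ramp functions. Choose their width to be of larger order than the two errors and of smaller order than $1/\sqrt{\log(A+1)}$. This shows that replacing $\hat{\mathbf T}$ by $\mathbf Z$ changes the level by $o(1)$. After that replacement, the conditional rejection probability is monotone in $p_\infty$. So replacing $p_\infty$ by a uniform variable changes the level by at most $\sup_u|P(p_\infty\le u)-u|\to0$. ∎

## B. Assisted Lemmas

### B.1. Proof of Lemma A.1

The statistic $\mathcal U(a)$ is location invariant (He et al., 2021, Proposition 2.1), so we may center the data. Expand the product in its definition. The ordered pair $(j,k)$ contributes
$$
(\sigma_{j,j}\sigma_{k,k})^{a/2}\sum_{l=0}^a(-1)^l\binom al\bar M_l.
$$
Here $\bar M_l$ is the average of the monomials $\prod_{i\in I}\xi_{i,j}\prod_{i\in J}\xi_{i,k}$ with $|I|=|J|=a$ and $|I\setminus J|=l$. It is symmetric in $j$ and $k$. There are $P^n_{a+l}/\{(a-l)!\,l!^2\}$ such monomials, and distinct monomials are orthonormal.

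The terms with $l=0$ sum to $\tilde\sigma(a)\tilde T_a$. The variance of the $l$th term, relative to that of the term $l=0$, is
$$
P^a_l/P^{n-a}_l\le\{a/(n-a)\}^l.
$$
So $\sigma^2(a)=\tilde\sigma^2(a)(1+\varepsilon)$ with $0\le\varepsilon\le a/(n-2a)\le3a/n$. By orthogonality, $\mathrm E(T_a-\tilde T_a)^2=2-2(1+\varepsilon)^{-1/2}\le\varepsilon$.

For (A.2), let $I,J$ be independent uniform $a$-subsets of $\{1,\dots,n\}$, and put $m_2=\mathrm Eu_1^2\ge1$. A fixed set of $l$ indices lies in $J$ with probability at most $(a/n)^l$. The left side of (A.2) therefore equals
$$
\mathrm E\,m_2^{|I\cap J|}\le\sum_l\binom al(m_2-1)^l(a/n)^l\le e^{m_2a^2/n}.\qquad∎
$$

### B.2. Proof of Lemma A.2

We may assume $0<\kappa<1$, since $\Delta(\mathbf X)\le2\sqrt d$. Put $g_{k,j}=g_{j,k}$ and
$$
\mathbf X_j=\frac1p\sum_{k\ne j}g_{j,k},\qquad \boldsymbol\Gamma=\frac12\sum_j\mathbf X_j\mathbf X_j^\top.
$$
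Then $\mathbf X=\frac12\sum_j\mathbf X_j$ and $\mathrm E\boldsymbol\Gamma=\operatorname{cov}(\mathbf X)$.

*Step I: moments.* For independent centered vectors,
$$
\mathrm E\Big|\sum_kY_k\Big|^4\le3\Big(\sum_k\mathrm E|Y_k|^2\Big)^2+\sum_k\mathrm E|Y_k|^4.
$$
Apply this conditionally on $\xi_j$, and then use the Cauchy–Schwarz inequality. We get
$$
\sum_j\mathrm E|\mathbf X_j|^4\le4\kappa,\qquad \sum_j\mathrm E|\mathbf X_j|^3\le\sqrt{8d\kappa}. \tag{B.1}
$$
Next write
$$
2p^2\boldsymbol\Gamma=\sum_{j\ne k}g_{j,k}g_{j,k}^\top+\sum_{j,k,l\text{ distinct}}g_{j,k}g_{j,l}^\top.
$$
In the first sum, only pairs that share an index are correlated. Its variance in Frobenius norm is at most $C(p^2\cdot p^2\kappa+p^3\cdot p\kappa)$.

The second sum has mean zero. By degeneracy, its terms $(j,k,l)$ and $(j',k',l')$ are orthogonal except in two cases.

- The two index sets coincide. There are $O(p^3)$ such products. Each is at most $\max\mathrm E(|g_{j,k}|^2|g_{j,l}|^2)\le p\kappa$ in absolute value.
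- We have $\{k,l\}=\{k',l'\}$ and $j\ne j'$. There are $O(p^4)$ such products, and the two factors are independent given $(\xi_k,\xi_l)$. The matrix $\mathrm E(g_{j,k}g_{j,l}^\top\mid\xi_k,\xi_l)$ is the kernel of the operator of $g_{j,k}$ composed with the adjoint of that of $g_{j,l}$. Its $L^2$ norm is at most $\tau^2$, by Hölder's inequality for Schatten norms. So each product is at most $\tau^4$.

Consequently,
$$
\mathrm E\|\boldsymbol\Gamma-\operatorname{cov}(\mathbf X)\|_F^2\le C(\kappa+\tau^4). \tag{B.2}
$$

*Step II: interpolation.* Write $M=\mathcal U(\infty)$, and let $M_j$ be the same maximum over the pairs that do not contain $j$. Then $M_j=M$ for all but at most two indices $j$.

For an admissible $\Psi$, put $\Psi_t(\mathbf z,u)=\mathrm E\Psi(\sqrt t\,\mathbf z+\sqrt{1-t}\,\mathbf Z,u)$. Derivatives below are in $\mathbf z$. Gaussian integration by parts and Bessel's inequality give, for unit vectors $\mathbf e$,
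$$
|\nabla\Psi_t|\le\sqrt t,\qquad \|\nabla^2\Psi_t\|_F\le\frac t{\sqrt{1-t}},\qquad |\partial_{\mathbf e}^3\Psi_t|\le\frac{Ct^{3/2}}{1-t}.
$$
Integration by parts also gives
$$
\frac d{dt}\mathrm E\Psi_t(\mathbf X,M)=\frac1{2t}\mathrm E\{\mathbf X^\top\nabla\Psi_t(\mathbf X,M)-\operatorname{tr}\nabla^2\Psi_t(\mathbf X,M)\}.
$$
The pair $(\mathbf X-\mathbf X_j,M_j)$ does not involve $\xi_j$. By degeneracy, $\mathrm E\{\mathbf X_j^\top\nabla\Psi_t(\mathbf X-\mathbf X_j,M_j)\}=0$. Hence
$$
\begin{aligned}
\mathrm E\{\mathbf X^\top\nabla\Psi_t(\mathbf X,M)\}
&=\frac12\sum_j\mathrm E\,\mathbf X_j^\top\{\nabla\Psi_t(\mathbf X,M)-\nabla\Psi_t(\mathbf X-\mathbf X_j,M)\}\\
&\quad+\frac12\mathrm E\sum_j\mathbf X_j^\top\{\nabla\Psi_t(\mathbf X-\mathbf X_j,M)-\nabla\Psi_t(\mathbf X-\mathbf X_j,M_j)\}.
\end{aligned}
$$
By Taylor's formula and (B.1), the first term on the right equals
$$
\mathrm E\operatorname{tr}\{\boldsymbol\Gamma\nabla^2\Psi_t(\mathbf X,M)\}+O\{t^{3/2}\sqrt{d\kappa}/(1-t)\}.
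$$
The sum in the second term has at most two nonzero summands. That term is therefore at most $2\sqrt t\,\mathrm E\max_j|\mathbf X_j|\le C\sqrt t\,\kappa^{1/4}$ in absolute value. Thus
$$
\Big|\frac d{dt}\mathrm E\Psi_t(\mathbf X,M)\Big|\le C\Big\{\frac{\mathrm E\|\boldsymbol\Gamma-I_d\|_F}{\sqrt{1-t}}+\frac{\sqrt{d\kappa}}{1-t}+\frac{\kappa^{1/4}}{\sqrt t}\Big\}.
$$
Integrate over $0<t<1-\sqrt\kappa$. At the upper end, $\mathrm E|\Psi_t(\mathbf X,M)-\Psi(\mathbf X,M)|\le C\sqrt d\,\kappa^{1/4}$. The lemma follows from (B.2) and $\sqrt\kappa\log(1/\kappa)\le C\kappa^{1/4}$. ∎

### B.3. Proof of Lemma A.3

*Proof of (i).* Let $q_i=q(\xi_{i,j},\xi_{i,k})$ be centered, and put $Q=\sum_iq_i$. Write $W_a=B_0+(y_1+y_2)B_1+y_1y_2B_2$. The variables $B_0,B_1,B_2$ depend only on rows $3,\dots,n$ and are orthogonal. They satisfy $\mathrm EB_1^2\le a/n$ and $\mathrm EB_2^2\le a^2/n^2$. Hence
$$
\mathrm E(q_1q_2W_a^2)=2\,\mathrm EB_1^2\,(\mathrm Eq_1y_1)^2+\mathrm EB_2^2\,(\mathrm Eq_1y_1^2)^2.
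$$
Separating only the first row gives $\mathrm E(q_1^2W_a^2)\le\mathrm Eq_1^2+(a/n)\mathrm Eq_1^2y_1^2$. Thus
$$
\mathrm E(Q^2W_a^2)\le n\,\mathrm Eq_1^2+a\,\mathrm Eq_1^2y_1^2+2na(\mathrm Eq_1y_1)^2+a^2(\mathrm Eq_1y_1^2)^2. \tag{B.3}
$$
For $q_i=y_i^\circ$, the third term vanishes. This proves the last claim of (i).

For $q_i=y_i$, $y_i^2-1$, $\xi_{i,j}^2-1$ or $\xi_{i,k}^2-1$, the right side of (B.3) is at most $Cna$. The same holds for the centered version of $\min\{y_i^4,2Kn\}$, for which $\mathrm Eq_1^2y_1^2\le C\sqrt n\,\mathrm Ey_1^8$. With this last choice, $G_0^c\subseteq\{Q>n\}$. Markov's inequality under the measure $W_a^2\,dP$ proves the other two claims.

*Proof of (ii).* For every complex $w$,
$$
\log|1+w|\le\operatorname{Re}(w-w^2/2+w^3/3)+C|w|^4.
$$
This follows from Taylor's formula for $|w|\le1/2$, and from $\log|1+w|\le|w|$ otherwise. Let $z=\sqrt{a/n}\,e^{\mathrm i\vartheta}$ and $u=\sqrt a\,|\cos\vartheta|$. On $G_0$ we have $\sum_i|y_i|^3\le Kn$. Using $|\cos3\vartheta|\le3|\cos\vartheta|$, we obtain
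$$
\sum_i\log|1+zy_i|\le aV/2+su-Vu^2+Ca^2/n.
$$
With $\gamma=1/(2+s^2)$ and $V\ge1/2$,
$$
su-Vu^2\le\frac{s^2}{4V(1-\gamma)}-\gamma Vu^2\le\frac{s^2}{4V}+\frac12-\frac{\gamma u^2}2.
$$
The integral of $e^{-\gamma u^2/2}$ over $\vartheta\in[0,2\pi]$ is at most $C(1+s)/\sqrt a$.

Now $e_a(y_1,\dots,y_n)$ is the coefficient of $z^a$ in $\prod_i(1+zy_i)$. By Stirling's formula,
$$
(n/a)^{a/2}\binom na^{-1/2}\le Ca^{1/4}e^{-a/2+Ca^2/n}.
$$
Cauchy's integral formula on the circle $|z|=\sqrt{a/n}$ gives (ii).

*Proof of (iii).* For real $\lambda$, put
$$
\Lambda_\lambda=\prod_i\Big(1+\frac{\lambda y_i}{\sqrt n}+\frac{\lambda^2y_i^2}{2n}\Big)>0.
$$
The inequality $1+u+u^2/2\ge e^{u-|u|^3/6}$ holds for all real $u$. It gives
$$
\Lambda_\lambda\ge e^{\lambda S-K|\lambda|^3/\sqrt n}\quad\text{on }G_0. \tag{B.4}
$$
Also $\mathrm E\Lambda_\lambda\le e^{\lambda^2/2}$ and $\mathrm E(\Lambda_\lambda\mid\xi_l)\le e^{\lambda^2V_l/2}$. Taking $\lambda=t$ gives the first bound. Taking $\lambda=\pm t$ gives
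$$
P(G_\eta,\,|S|>t\mid\xi_l)\le2e^{-(1-\eta-2K\eta)t^2/2}
$$
for $t\le\eta\sqrt n$. For larger $t$ the probability is zero. Integrating this tail gives the conditional bound when $(1+2K)\eta\le\delta/2$.

For the bound on $V$, use $e^{u-u^2/2}\le1+u$ for $u\ge0$, with $u=ty_i^2/n$. This gives
$$
\mathrm E\exp\Big(tV-\frac{t^2}{2n^2}\sum_iy_i^4\Big)\le(1+t/n)^n\le e^t.
$$
Restricting the expectation to $G_0$ finishes (iii).

*Proof of (iv).* Let $\lambda=A^{1/6}$, and for $l=0,1,2$ put $b_l=\mathrm E[y_1^l\{1\pm\lambda y_1/\sqrt n+\lambda^2y_1^2/(2n)\}]$. Then
$$
b_0=1+\frac{\lambda^2}{2n},\qquad nb_1^2\le\lambda^2\Big(1+\frac{C\lambda}{\sqrt n}\Big),\qquad 0<b_2\le1+\frac{C\lambda}{\sqrt n}.
$$
Expand $W_a^2$ over pairs of index sets. Since $A\lambda\le\sqrt n$,
$$
\mathrm E(W_a^2\Lambda_{\pm\lambda})=\sum_l\binom al\binom{n-a}lb_2^{a-l}b_1^{2l}b_0^{n-a-l}\le CY_a(\lambda),
\qquad Y_a(u)=e^{u^2/2}\sum_l\binom al\frac{u^{2l}}{l!}.
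$$
The last sum is the Laguerre polynomial of degree $a$ evaluated at $-u^2$. The same function appears in the Laplace transform of the GUE eigenvalue density (Haagerup and Thorbjørnsen, 2003). Laguerre's equation gives $Y_a''+Y_a'/u=(4a+2+u^2)Y_a$, that is,
$$
Y_a(u)=1+\int_0^us\log(u/s)\,(4a+2+s^2)\,Y_a(s)\,ds.
$$
The integral kernel is nonnegative. So replacing $s^2$ by $\lambda^2$ can only increase the solution on $[0,\lambda]$. Thus $Y_a(\lambda)\le I_0(\lambda\sqrt{4a+2+\lambda^2})$. Here $I_0$ is the modified Bessel function, which is increasing and satisfies $I_0(x)\le Ce^x/\sqrt x$.

The tangent bound for the square root at $4A$ gives
$$
\lambda\sqrt{4a+2+\lambda^2}\le2A^{2/3}-(A-a)A^{-1/3}+1.
$$
The right side is at least $A^{2/3}$. Hence
$$
\sum_{a=1}^AY_a(\lambda)\le CA^{-1/3}e^{2A^{2/3}}\sum_{l\ge0}e^{-lA^{-1/3}}\le Ce^{2\lambda\sqrt A}.
$$
By (B.4), $\Lambda_\lambda+\Lambda_{-\lambda}\ge c\,e^{2\lambda\sqrt A+t}$ on the event in (iv). This proves (iv). ∎

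### B.4. Proof of Lemma A.4

Put $k_a(x)=(a+1/2-x^2/4)^{1/2}$. We use the Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9). In our normalization it states that, for fixed $\epsilon>0$ and uniformly in $|x|\le(2-\epsilon)\sqrt a$,
$$
\psi_a(x)=\{\pi k_a(x)\}^{-1/2}\Big[\cos\Big\{\int_0^xk_a(u)\,du-\frac{\pi a}2\Big\}+O(1/a)\Big]. \tag{B.5}
$$

*Proof of (i).* For $a\le L$ the claim is trivial. For $a>L$, (B.5) gives $\psi_a^2\le Ca^{-1/2}$ on $|x|\le\sqrt a$. The integral is therefore at most $C\sqrt{L/a}+L/a\le Cv_a$.

*Proof of (ii).* Let $\alpha=\lim a/L$. If $\alpha=0$, then $\int x^2\psi_a^2=2a+1=o(L)$, so the limit is the unit mass at zero.

Let $\alpha>0$. On the range of (B.5), the phase has derivative of order $\sqrt a$. After squaring (B.5), one integration by parts shows that the oscillating term contributes $O(1/a)=o(v_a)$ on any interval in that range. For $\alpha=\infty$, the limit therefore has constant density $1/4$.

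For $\alpha<\infty$, put $\theta=\lim\theta_a$. On $|u|<2\sqrt\alpha$ the limit has density $\{2\theta\sqrt{4\alpha-u^2}\}^{-1}$. This density has integral $\pi/(2\theta)=\lim\nu_a(\mathbb R)$, so there is no other mass. Its integral over $[-2,2]$ is one.

*Proof of (iii).* For $a=b$ the claim follows from (ii). Let $a>b$. After passing to a subsequence, there are three cases.

*Case 1: $(a-b)\theta_a\to\infty$.* By (2.1), $R(a,b)\to0$. Let $\chi(x)=\chi_0(x/\sqrt L)$, with $\chi_0$ smooth and compactly supported. The equation $\psi_a''=(x^2/4-a-1/2)\psi_a$ gives
$$
(a-b)\int\chi\psi_a\psi_b=-\int\psi_a(2\chi'\psi_b'+\chi''\psi_b).
$$
We have $\psi_b'=\sqrt b\,\psi_{b-1}-x\psi_b/2$ and $v_{b-1}\le Cv_b$. By (i), the right side is at most
$$
C\sqrt{v_av_b}\,(1+\sqrt{b/L})\le C\sqrt{v_av_b}/\theta_a
$$
in absolute value. So $(v_av_b)^{-1/2}\int\chi\psi_a\psi_b\to0$. By (ii) and the Cauchy–Schwarz inequality, we may let $\chi_0$ approach $\mathbf 1_{[-2,2]}$.

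*Case 2: $\lim a/L\le1$.* Then $v_a,v_b\to1$. By (ii), both $\psi_a^2$ and $\psi_b^2$ have mass $o(1)$ outside $[-2\sqrt L,2\sqrt L]$. The integral tends to zero by orthogonality, and $R(a,b)\to0$ by (2.1).

*Case 3: $\lim a/L>1$ and $(a-b)\theta_a$ is bounded.* Then $b/a\to1$ and $v_b/v_a\to1$. Formula (B.5) applies to both functions on $|x|\le2\sqrt L$, where $k_b/k_a\to1$. Put
$$
\vartheta(x)=\int_0^x\frac{du}{2k_a(u)}=\arcsin\frac{x}{\sqrt{4a+2}},
$$
so that $\vartheta(2\sqrt L)\sim\theta_a$. Since $k_a-k_b=(a-b)/(k_a+k_b)$, the two phases differ by $(a-b)\{\vartheta(x)-\pi/2\}+o(1)$. The term containing their sum contributes $O(1/a)$, as in (ii). Changing variables to $\vartheta$, we obtain
$$
\int_{|x|\le2\sqrt L}\psi_a\psi_b=\frac1\pi\int_{-\theta_a}^{\theta_a}\cos\{(a-b)(\vartheta-\pi/2)\}\,d\vartheta+o(v_a)=v_aR(a,b)+o(v_a).\qquad∎
$$

### B.5. Proof of Lemma A.5

*Step I: an approximate three-term recurrence.* Write $y_I=\prod_{i\in I}y_i$. We have
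$$
e_1e_a=(a+1)e_{a+1}+\sum_{|I|=a}\sum_{i\in I}y_i^2\,y_{I\setminus\{i\}}.
$$
Substituting $y_i^2=1+m_3y_i+y_i^\circ$ gives
$$
SW_a=\beta_{a+1}W_{a+1}+\beta_aW_{a-1}+\frac{m_3a}{\sqrt n}W_a+\Upsilon_a,
$$
where
$$
\beta_a=\Big\{\frac{a(n-a+1)_+}n\Big\}^{1/2},\qquad
\Upsilon_a=\Big\{n\binom na\Big\}^{-1/2}\sum_{|I|=a}\sum_{i\in I}y_i^\circ\,y_{I\setminus\{i\}},
$$
and $\Upsilon_a=0$ for $a>n$. The $\Upsilon_a$ are mutually orthogonal, and $\|\Upsilon_a\|_2^2\le Ca/n$. Also $\beta_1=1$ and $|\beta_a-\sqrt a|\le a/\sqrt n$.

Compare this with $xh_a=\sqrt{a+1}\,h_{a+1}+\sqrt a\,h_{a-1}$. Let $\mathcal Df=xf'-f''$, so that $\mathcal Dh_a=ah_a$. By orthogonality, every polynomial $f$ satisfies
$$
\|S\,\iota f-\iota(xf)\|_2\le Cn^{-1/2}\|\mathcal Df\|_2. \tag{B.6}
$$
The bound extends to smooth complex-valued $f$ with polynomially bounded derivatives. To see this, truncate the Hermite series, and use $\|xf\|_2\le C(\|f\|_2+\|\mathcal Df\|_2)$ and Fatou's lemma.

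*Step II: resolvents.* Let $f$ be $f_1$ or $f_2$. For a fixed nonreal $\zeta$, put $\rho_\zeta(x)=\{(x-x_0)/\ell-\zeta\}^{-1}$. We have the identity
$$
\iota(\rho_\zeta f)-\rho_\zeta(S)\,\iota f=\ell^{-1}\rho_\zeta(S)\{S\,\iota(\rho_\zeta f)-\iota(x\rho_\zeta f)\}.
$$
By (B.6), its $L^2$ norm is at most $C_\zeta\|\mathcal D(\rho_\zeta f)\|_2/(\ell\sqrt n)$. The product rule gives
$$
\|\mathcal D(\rho_\zeta f)\|_2\le\|\rho_\zeta\mathcal Df\|_2+C_\zeta\Big\{\frac{\|\rho_\zeta f'\|_2}\ell+\Big(1+\frac{|x_0|}\ell+\frac1{\ell^2}\Big)\|\rho_\zeta f\|_2\Big\}.
$$

In setting (I), use $h_a'=\sqrt a\,h_{a-1}$ and Lemma A.4(i). They give $\|\rho_\zeta f\|_2\le C_\zeta$ and $\|\mathcal D(\rho_\zeta f)\|_2\le C_\zeta a_r$. These bounds hold even though $\|f\|_2=v_{a_r}^{-1/2}$ may diverge. The error is $O(a_r/\sqrt{nL})$.

In setting (II), $\|\rho_\zeta f\|_2\le C_\zeta$ and $\|\mathcal D(\rho_\zeta f)\|_2\le C_\zeta L$. The error is $O(L^{7/6}/\sqrt n)$.

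Let $P_{>n}$ be the projection onto Hermite degrees above $n$. It satisfies $\|P_{>n}g\|_2\le\|\mathcal Dg\|_2/n$. In both settings, with $\rho=\rho_\zeta$, we therefore have
$$
\|\rho(S)\,\iota f-\iota(\rho f)\|_2\to0,\qquad \|P_{>n}(\rho f)\|_2\to0. \tag{B.7}
$$
Moreover, $\|\rho_\zeta f\|_2$ and $\|\rho_\zeta(S)\,\iota f\|_2$ are bounded.

*Step III: approximation.* The functions $(u-\zeta)^{-1}$ with $\zeta\notin\mathbb R\cup\{\mathrm i\}$ span a dense subspace of $C_0(\mathbb R)$. Indeed, a finite measure whose Stieltjes transform vanishes is zero.

Given $\epsilon>0$, approximate $(u-\mathrm i)\sqrt{\chi(u)}$ uniformly within $\epsilon$ from this span. Divide by $u-\mathrm i$ and use partial fractions. This shows that $\rho(x)=\sqrt{\chi\{(x-x_0)/\ell\}}$ differs from a fixed finite combination of the $\rho_\zeta$ by at most $\epsilon|\rho_{\mathrm i}|$. Since $\|\rho_{\mathrm i}f\|_2$ and $\|\rho_{\mathrm i}(S)\,\iota f\|_2$ are bounded, (B.7) holds for this $\rho$ as well.

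Finally, $\iota$ is an isometry on degrees at most $n$ and vanishes on higher degrees. Taking the inner product of $\rho(S)\,\iota f_1$ and $\rho(S)\,\iota f_2$ proves the lemma. ∎

## References

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.

Borodin, A. and Olshanski, G. (2007). Asymptotics of Plancherel-type random partitions. *J. Algebra* 313.

Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30.

Döbler, C. and Peccati, G. (2017). Quantitative de Jong theorems in any dimension. *Electron. J. Probab.* 22. arXiv:1603.00804.

Fang, X. and Koike, Y. (2022). New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. *Ann. Appl. Probab.* 32. arXiv:2004.02101.

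Feng, L., Jiang, T., Li, X. and Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. *Statist. Sinica* 34, 1745–1763.

Haagerup, U. and Thorbjørnsen, S. (2003). Random matrices with complex Gaussian entries. *Expo. Math.* 21.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49, 154–181. arXiv:1809.00411.

Heiny, J. and Kleemann, C. (2023). Asymptotic independence of point process and Frobenius norm of a large sample covariance matrix. arXiv:2302.13914.

Major, P. (1999). The limit behavior of elementary symmetric polynomials of i.i.d. random variables when their order tends to infinity. *Ann. Probab.* 27, 1980–2010.

Móri, T. F. and Székely, G. J. (1982). Asymptotic behaviour of symmetric polynomial statistics. *Ann. Probab.* 10, 124–131.

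Pimentel, L. P. R. (2022). Integration by parts and the KPZ two-point function. *Ann. Probab.* 50.

Shi, H. (2026). A note on the finite-exceedance dependence principle for sum–maximum asymptotic independence. arXiv:2611.03351.

Shu, H. and Zhu, T. (2026). Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima. arXiv:2612.46431.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Weinberger, T. (2026). Subspace uncertainty and sharp sampling thresholds on the Boolean cube. arXiv:2610.12358.

Zhang, Y., Wang, R. and Shao, X. (2025). Adaptive testing for high-dimensional data. *J. Amer. Statist. Assoc.* arXiv:2303.08197.

Zhao, P., Wang, H. and Feng, L. (2026). Rank-based tests for mutual independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380.
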